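\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{\scshape A short proof of the null limit of the score test for publication bias under the Copas selection model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective publication can distort a meta-analysis, and the Copas selection model describes one way in which this happens. Duan et al.\ (2020) test for such bias by maximizing a squared score statistic over selection parameters that are absent under the null hypothesis. Their main theorem states that the maximum converges weakly to the supremum of a squared Gaussian process. We give a short proof under explicit conditions. Once the studies are sorted by standard error, the efficient score process is exactly a function of one Brownian path. A single integration by parts gives its uniform convergence and also controls the estimated parameters. No central limit theorem, tightness criterion or Taylor expansion of the score is needed. The proof covers fixed and random standard errors, and the three usual estimators of the information.

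\bigskip
\noindent KEY WORDS: Brownian motion, Davies problem, integration by parts, publication bias
\end{abstract}

\section{Introduction}

A meta-analysis can only combine the studies that it finds, so its conclusions may be biased when publication depends on the results. The familiar diagnostics look for asymmetry in a funnel plot \citep{begg,egger}. The Copas selection model \citep{copasli,copasshi} instead describes publication through a latent variable, whose correlation $\rho$ with the sampling error is the source of the bias.

\cite{duan} constructed a test of $\rho=0$ in this model. Two selection parameters drop out of the likelihood when $\rho=0$, which is the situation studied by \cite{davies77,davies87}. The test therefore maximizes a squared score statistic over these parameters, and Theorem~1 of \cite{duan} gives its null limit. Limits of this type are usually established by combining an expansion in the estimated parameters, uniform laws of large numbers, a finite-dimensional central limit theorem and stochastic equicontinuity; see \cite{andrews} and \cite{hansen} for the general theory.

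In this paper we give a direct proof, based on two features of the model. The standardized errors are exactly normal under the null, and the score weights them by smooth functions of one real variable, the standard error. We can therefore write the sorted errors as Brownian increments and integrate by parts. Uniform convergence of the score process then follows path by path from dominated convergence. The same identity, together with Kolmogorov's maximal inequality, handles the estimated parameters.

The ingredients have well-known origins. Partial sums of errors ordered by a covariate, and their time-changed Brownian limits, were studied by \cite{bhattacharya} and \cite{stute}. \cite{radulovic} used integration by parts to obtain weak convergence over functions of bounded variation, and theirs is the closest argument known to us. The link between testing for selection and regression on the inverse Mills ratio is due to \cite{heckman} and \cite{melino}, and projecting out nuisance scores goes back to \cite{neyman}. Our contribution is to show that the Copas weights suit this approach without moment conditions, and that the Brownian representation can be used exactly, so that no functional limit theorem has to be imported.

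\cite{duan} defer their conditions $(A_1)$--$(A_3)$ and their information estimator to a supplement, and their main text contains no proof. We could not consult the supplement, and so cannot compare hypotheses or proofs line by line. We therefore work under conditions that ask only for boundedness, nondegeneracy and the existence of the limiting correlation, and we allow every uniformly consistent information estimator.

Section~2 sets up the test and states the results, and Section~3 comments on their scope. The theorem is proved in Appendix~A. Appendices~B and~C check its hypotheses for other information estimators and for random standard errors.

\section{Method}

\subsection{Copas selection model}

Study $i$ has standard error $s_i>0$ and effect estimate $y_i=\mu_i+s_i\epsilon_i$, where $\mu_i\sim N(\mu,\tau^2)$. It is published when $\gamma_0+\gamma_1/s_i+\delta_i>0$. The pair $(\epsilon_i,\delta_i)$ is standard bivariate normal with correlation $\rho$ and is independent of $\mu_i$. As in the likelihood of \cite{duan}, the within-study variance is identified with $s_i^2$. Up to a constant, a published study contributes the log-likelihood
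\[
l_i=-\frac12\log(\tau^2+s_i^2)-\frac{(y_i-\mu)^2}{2(\tau^2+s_i^2)}
-\log\Phi(\gamma_0+\gamma_1/s_i)+\log\Phi(v_i),
\]
where $\Phi$ is the standard normal distribution function and
\[
v_i=\frac{\gamma_0+\gamma_1/s_i+\rho s_i(y_i-\mu)/(\tau^2+s_i^2)}
{\{1-\rho^2s_i^2/(\tau^2+s_i^2)\}^{1/2}}.
\]
We condition on the standard errors $s_1,s_2,\dots$ of the published studies and treat them as constants. Under $H_0:\rho=0$, the published $y_i$ are independent $N(\mu,\tau^2+s_i^2)$ variables.

\subsection{Testing for publication bias}

Let $\gamma=(\gamma_0,\gamma_1)$ and $\lambda=\Phi'/\Phi$, and define
\[
g(s)=(\tau^2+s^2)^{-1/2},\qquad a_\gamma(s)=s\lambda(\gamma_0+\gamma_1/s),\qquad
f_\gamma=a_\gamma g,\qquad e_i=g(s_i)(y_i-\mu).
\]
Under $H_0$ the $e_i$ are independent standard normal variables. We write $P_n$ for the average over the first $n$ studies and omit the index inside it; for example, $P_n(ge)=n^{-1}\sum_{i=1}^n g(s_i)e_i$. At $\rho=0$, differentiation of $l_i$ gives the scores for $\rho$, $\mu$ and $\tau^2$:
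\begin{equation}\label{scores}
S_i(\gamma,\mu,\tau)=f_\gamma(s_i)e_i,\qquad g(s_i)e_i,\qquad \tfrac12g(s_i)^2(e_i^2-1).
\end{equation}
The third is uncorrelated with the first two. Hence the efficient score for $\rho$ is $\tilde S_i(\gamma)=h_\gamma(s_i)e_i$, where
\[
h_\gamma=f_\gamma-b_\gamma g,\qquad b_\gamma=P_n(f_\gamma g)/P_n(g^2).
\]
Both $h_\gamma$ and $b_\gamma$ depend on $n$, and $P_n(h_\gamma g)=0$. The partial information $I_{\rho|\mu,\tau}$ per study is
\begin{equation}\label{info}
I_n(\gamma)=P_n(h_\gamma^2)=P_n(f_\gamma^2)-b_\gamma P_n(f_\gamma g)=\min_b P_n\{(f_\gamma-bg)^2\}.
\end{equation}

Let $(\hat\mu,\hat\tau^2)$ maximize the null likelihood, which does not involve $\gamma$. The maximum may be taken over $\mathbb R\times[0,\infty)$, or over any product of closed subintervals that contains the true value and has $\mu$ interior to its first factor. Given an estimator $\hat I_n$ of $I_n$ and a nonempty set $\Gamma$ of selection parameters, the statistic of \cite{duan} is
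\[
T=\sup_{\gamma\in\Gamma}Z_n(\gamma)^2,\qquad
Z_n(\gamma)=\frac{\sum_{i=1}^nS_i(\gamma,\hat\mu,\hat\tau)}{\{n\hat I_n(\gamma)\}^{1/2}}.
\]

\subsection{Asymptotic results}

Put $s_*=\inf_i s_i$, and define
\begin{equation}\label{corr}
R_n(\gamma,\gamma')
=\frac1n\sum_{i=1}^nE\left\{\frac{\tilde S_i(\gamma)\tilde S_i(\gamma')}{I_n(\gamma)^{1/2}I_n(\gamma')^{1/2}}\right\}
=\frac{P_n(h_\gamma h_{\gamma'})}{I_n(\gamma)^{1/2}I_n(\gamma')^{1/2}}.
\end{equation}
We use the following conditions.
\begin{itemize}
\item[(C1)] The set $\Gamma\subset\mathbb R^2$ is bounded.
\item[(C2)] For some $c>0$, we have $\tau^2+s_*^2\ge c$ and $\Pr(\hat\tau^2+s_*^2\ge c)\to1$.
\item[(C3)] The informations $P_n(g^2)$ and $\inf_\Gamma I_n$ are bounded away from zero for large $n$, and $R_n$ has a pointwise limit $R$.
\end{itemize}
Thus $\Gamma$ may be a grid or a whole rectangle. Condition (C2) holds if $s_*>0$, even when $\tau=0$. It also holds if the parameter space keeps $\tau$ away from zero, or if $\tau>0$ and $\hat\tau$ is consistent.

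\begin{theorem}\label{main}
Suppose that $\rho=0$ and that {\rm(C1)--(C3)} hold. Let $\hat I_n$ be \eqref{info} evaluated at $\hat\tau$, or any estimator with $\sup_\Gamma|\hat I_n-I_n|=o_p(1)$. Then
\[
T\ \xrightarrow{\ d\ }\ \sup_{\gamma\in\Gamma}Z(\gamma)^2,
\]
where $Z$ is a centered Gaussian process with bounded continuous paths, variance $1$ and autocorrelation $R$.
\end{theorem}

The score in the autocorrelation formula of \cite{duan} has to be read as the efficient score, as in \eqref{corr}. With the unprojected score, the diagonal of \eqref{corr} would be $1+b_\gamma^2P_n(g^2)/I_n(\gamma)$. For independent and identically distributed $s_i$ its limit exceeds $1$, contrary to the unit variance asserted in that theorem.

Appendix~B shows that the observed information and the outer product of the scores both give estimators allowed in Theorem~\ref{main}. For random standard errors, the conditions can be checked as follows.

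\begin{proposition}\label{iid}
Let $\rho=0$, let $\Gamma$ be bounded, and let the $s_i$ be independent draws from a distribution on $(0,\infty)$ that is not concentrated on two points. Suppose either that this distribution is bounded away from zero, or that $\tau>0$ and $E\log(1+s_1^{-2})<\infty$. Then {\rm(C2)} and {\rm(C3)} hold for almost every sequence $(s_i)$, with a nonrandom $R$. The convergence in Theorem~\ref{main} therefore also holds unconditionally.
\end{proposition}

The logarithmic moment is finite whenever $s_1$ has a bounded density. In particular, the proposition covers the folded normal design in the simulations of \cite{duan}.

\section{Discussion}

We have derived the null limit of the Copas score test from one identity, equation \eqref{parts} below. It separates the errors, which enter only through their partial sums, from the weights, which carry all the dependence on $\gamma$ and $\hat\tau$. This is why no separate argument for equicontinuity in $\gamma$ is needed, and why weights that depend on the data cause no difficulty.

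Two remarks delimit the result. First, the proof uses the normal errors of the Copas model, and it says nothing about a misspecified null distribution. Second, (C2) excludes the corner in which $\tau=0$ and the standard errors also come arbitrarily close to zero. Standard errors that are unbounded above, and negative values of $\gamma_1$, are allowed.

\appendix

\section{Proof of Theorem \ref{main}}

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$, $\gamma$ or the $y_i$. For a continuously differentiable function $u$ on $J=\{s>0:s\ge s_*\}$, let
\[
\|u\|=\sup_J|u|+\int_J|u'|.
\]
Then $\|uv\|\le\|u\|\,\|v\|$, and $\|u\|\le2\sup u$ if $u$ is nonnegative and monotone. When $\|u\|<\infty$ we have $u(s_i)=u(\infty)-\int_{s_i}^\infty u'$, so for any numbers $\xi_i$,
\begin{equation}\label{parts}
P_n(u\xi)=u(\infty)M_n(\infty)-\int_JM_n(x)u'(x)\,dx,
\qquad M_n(x)=\frac1n\sum_{i\le n:\ s_i\le x}\xi_i.
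\end{equation}
The values of $nM_n$ are partial sums of the $\xi_i$ in a fixed order. If the $\xi_i$ are independent and identically distributed with mean zero and finite variance, Kolmogorov's inequality gives $\Pr(\sup|M_n|>t)\le E\xi_1^2/(nt^2)$. Hence
\begin{equation}\label{max}
\sup_{\|u\|\le1}|P_n(u\xi)|\le\sup_x|M_n(x)|=O_p(n^{-1/2}).
\end{equation}
This bound is uniform in $u$, so it applies to functions that depend on the data.

\begin{lemma}\label{weights}
For $u=g$ and for $u=f_\gamma$ with $\gamma\in\Gamma$, we have $|u(s)|\le C$ and $|u'(s)|\le C(1+s)^{-2}$ on $J$. The same bounds therefore hold for a product of two such functions.
\end{lemma}

\begin{proof}
The functions $\lambda'(x)=-\lambda(x)\{x+\lambda(x)\}$ and $\lambda(x)-x\lambda'(x)$ are bounded on $\mathbb R$. Indeed, both vanish as $x\to\infty$. As $x\to-\infty$, the Mills ratio expansion $\lambda(x)=-x-1/x+O(|x|^{-3})$ shows that they tend to $-1$ and $0$. With $x=\gamma_0+\gamma_1/s$, it follows from (C1) that
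\[
a_\gamma'=\lambda(x)-(x-\gamma_0)\lambda'(x)\qquad\text{and}\qquad a_\gamma-sa_\gamma'=\gamma_1\lambda'(x)
\]
are uniformly bounded. In particular $a_\gamma\le C(1+s)$, while $g\le C/(1+s)$ by (C2). It remains to note that $g'=-sg^3$ and $f_\gamma'=\{\tau^2a_\gamma'-s(a_\gamma-sa_\gamma')\}g^3$.
\end{proof}

\paragraph{Step 1: the limit at the true parameters.}
The process
\[
W_n(\gamma)=\frac{\sqrt n\,P_n(h_\gamma e)}{I_n(\gamma)^{1/2}}
=\frac{\sqrt n\,P_n(f_\gamma e)-b_\gamma\sqrt n\,P_n(ge)}{I_n(\gamma)^{1/2}}
\]
is continuous in $\gamma$, and is exactly centered Gaussian with covariance $R_n$. Only its law matters in this step. We may therefore take one standard Brownian motion $B$ and, for each $n$, set $e_i=\sqrt n\{B(k/n)-B((k-1)/n)\}$, where $k$ is the rank of $s_i$ among $s_1,\dots,s_n$, with ties broken by index. Let $F_n$ be the empirical distribution function of $s_1,\dots,s_n$. With $\xi_i=e_i$ and with $\xi_i=1$, identity \eqref{parts} reads
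\begin{equation}\label{brown}
\sqrt n\,P_n(ue)=u(\infty)B(1)-\int_JB(F_n(x))u'(x)\,dx,
\qquad P_n(u)=u(\infty)-\int_JF_n(x)u'(x)\,dx.
\end{equation}
By Helly's selection theorem, every subsequence has a further subsequence along which $F_n$ converges pointwise to some $F$. For all the functions $u$ in Lemma~\ref{weights}, replacing $F_n$ by $F$ changes the right sides in \eqref{brown} by at most
\[
C\int_J\frac{|B(F_n(x))-B(F(x))|+|F_n(x)-F(x)|}{(1+x)^2}\,dx.
\]
For every continuous path of $B$, this tends to zero by dominated convergence. Thus all the sums that make up $W_n$ converge uniformly in $\gamma$ to bounded limits, and (C3) keeps the denominators away from zero. So $W_n$ converges uniformly along the subsequence to a bounded continuous process $Z$.

As a limit of the $W_n$, the process $Z$ is centered Gaussian with covariance $R$, and $R(\gamma,\gamma)=1$. The supremum of $Z^2$ can be taken over a countable dense subset of $\Gamma$, so its law is determined by $R$ and does not depend on the subsequence. Hence, along the whole sequence,
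\begin{equation}\label{oracle}
\sup_\Gamma W_n^2\ \xrightarrow{\ d\ }\ \sup_\Gamma Z^2.
\end{equation}

\paragraph{Step 2: the null estimates.}
We return to the original data and work on the event in (C2). Put
\[
r(s)=\Big(\frac{\tau^2+s^2}{\hat\tau^2+s^2}\Big)^{1/2},\quad
q(s)=\Big(\frac{1+\hat\tau^2}{\hat\tau^2+s^2}\Big)^{1/2},\quad
d_1=\frac{\hat\mu-\mu}{(1+\hat\tau^2)^{1/2}},\quad
d_2=\frac{\hat\tau^2-\tau^2}{1+\hat\tau^2}.
\]
The functions $r$ and $q$ are monotone, with $r^2\le1+\tau^2/c$ and $q^2\le1+1/c$, so $\|r\|,\|q\|\le C$. Also $q^2\ge(1+s^2)^{-1}\ge g^2/C$, so $P_n(q^2)$ and $P_n(q^4)\ge\{P_n(q^2)\}^2$ are bounded away from zero.

We have $r^2=1-d_2q^2$, and the fitted residuals $\hat e_i=(y_i-\hat\mu)/(\hat\tau^2+s_i^2)^{1/2}$ satisfy $\hat e=re-d_1q$. Moving either estimate toward its true value cannot increase the likelihood. By \eqref{scores}, this implies $d_1P_n(q\hat e)\ge0$ and $d_2P_n\{q^2(\hat e^2-1)\}\ge0$. Substitution gives
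\[
|d_1|P_n(q^2)\le|P_n(qre)|,\qquad
|d_2|P_n(q^4)\le\big|P_n\{q^2r^2(e^2-1)-2d_1q^3re+d_1^2q^4\}\big|.
\]
By \eqref{max} with $\xi=e$ and $\xi=e^2-1$, first $d_1$ and then $d_2$ is $O_p(n^{-1/2})$. Since $1+\hat\tau^2=(1+\tau^2)/(1-d_2)$, we obtain
\begin{equation}\label{rates}
\Delta:=\hat\mu-\mu=O_p(n^{-1/2}),\qquad \|r^2-1\|=O_p(n^{-1/2}).
\end{equation}

\paragraph{Step 3: substituting the estimates.}
The average fitted scores for $\rho$ and $\mu$ are $P_n\{r^2f_\gamma(e-\Delta g)\}$ and $P_n\{r^2g(e-\Delta g)\}$. With probability tending to one, $\hat\mu$ is interior and the second is zero. We may then replace $f_\gamma$ by $h_\gamma$ in the first. Because $P_n(h_\gamma g)=0$, this gives the exact identity
\[
\frac1n\sum_{i=1}^nS_i(\gamma,\hat\mu,\hat\tau)
=P_n(h_\gamma e)+P_n\{(r^2-1)h_\gamma e\}-\Delta P_n\{(r^2-1)h_\gamma g\}.
\]
Lemma~\ref{weights} and (C3) give $\|h_\gamma\|\le C$. By \eqref{max} and \eqref{rates}, the last two terms are $O_p(n^{-1})$ uniformly in $\gamma$.

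Evaluated at $\hat\tau$, the information \eqref{info} is $\min_bP_n\{r^2(f_\gamma-bg)^2\}$, whose ratio to $I_n(\gamma)$ lies between $\inf r^2$ and $\sup r^2$. So $\sup_\Gamma|\hat I_n/I_n-1|=o_p(1)$ for this estimator, and by (C3) the same holds for the other estimators allowed in the theorem. Thus, uniformly on $\Gamma$,
\[
Z_n=\{1+o_p(1)\}\{W_n+O_p(n^{-1/2})\}.
\]
Theorem~\ref{main} now follows from \eqref{oracle} and Slutsky's theorem. \qed

\section{Other estimators of the partial information}

Let $k_\gamma=(\gamma_0s+\gamma_1)g$. Since $sg$ and $g$ are bounded and monotone, $\|k_\gamma\|\le C$. At $\rho=0$, the negative Hessian of $l_i$ in $(\rho,\mu,\tau^2)$ is
\[
\begin{pmatrix}
f_\gamma^2e^2+f_\gamma k_\gamma(e^2-1)&f_\gamma g&f_\gamma g^2e\\
f_\gamma g&g^2&g^3e\\
f_\gamma g^2e&g^3e&g^4(e^2-\frac12)
\end{pmatrix},
\quad\text{with mean}\quad
A_\gamma=\begin{pmatrix}
f_\gamma^2&f_\gamma g&0\\
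f_\gamma g&g^2&0\\
0&0&\frac12g^4
\end{pmatrix}.
\]
The outer product of the scores \eqref{scores} has the same mean. The entries of both matrices are polynomials in $(f_\gamma,g,k_\gamma,e)$, of degree at most four in $e$.

Evaluation at the null estimates replaces these arguments by $(rf_\gamma,rg,rk_\gamma,r(e-\Delta g))$. By \eqref{rates}, this changes each average by at most $o_p(1)P_n(1+e^4)=o_p(1)$. By \eqref{max} with $\xi=e^j-Ee^j$, $1\le j\le4$, both averaged matrices therefore equal $P_n(A_\gamma)+o_p(1)$, uniformly in $\gamma$. The $(\mu,\tau^2)$ block of $P_n(A_\gamma)$ has a bounded inverse by (C3), and its Schur complement is $I_n(\gamma)$. Hence the Schur complement $\hat I_n$ formed from either matrix satisfies $\sup_\Gamma|\hat I_n-I_n|=o_p(1)$.

When $\tau>0$, one may use $\tau$ as the third coordinate. This multiplies the last row and column by $2\tau$, which leaves the Schur complement unchanged. It also adds the mean-zero term $-g^2(e^2-1)$ to the last entry of the negative Hessian, and the same argument applies.

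\section{Proof of Proposition \ref{iid}}

We may replace $\Gamma$ by its closure and $s_*$ by its almost sure value. In both cases $\tau^2+s_*^2>0$, which is the only part of (C2) used in Lemma~\ref{weights}.

\paragraph{Condition (C3).}
Almost surely, $F_n$ converges to the distribution function of $s_1$. By the second identity in \eqref{brown}, $P_n(u)\to Eu(s_1)$ uniformly over the functions in Lemma~\ref{weights}. Thus $P_n(g^2)$ has a positive limit, and $I_n$ converges uniformly to the continuous function
\[
I(\gamma)=\min_bE\big[g(s_1)^2\{a_\gamma(s_1)-b\}^2\big].
\]
If $\gamma_1=0$, then $a_\gamma$ is strictly increasing. Otherwise $a_\gamma''(s)=\gamma_1^2s^{-3}\lambda''(\gamma_0+\gamma_1/s)>0$, because $\lambda''>0$ on $\mathbb R$ \citep{sampford}. In either case $a_\gamma$ takes no value more than twice, so $I(\gamma)>0$. Compactness gives $\inf_\Gamma I>0$, and $R_n$ converges to a nonrandom limit.

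\paragraph{Condition (C2).}
Only the case $\tau>0$ with $E\log(1+s_1^{-2})<\infty$ needs proof. Let $\psi(x)=x-\log(1+x)$ and $\eta=E\psi\{\tau^2g(s_1)^2/2\}>0$. By dominated convergence, we can choose $0<\varepsilon\le\tau^2/2$ with $E\log(1+\varepsilon/s_1^2)<\eta$. The null estimates minimize
\[
L(m,t)=P_n\{\log(t+s^2)+(y-m)^2/(t+s^2)\},
\]
and for $0\le t\le\varepsilon$ we have $L(m,t)\ge L(m,\varepsilon)-P_n\{\log(1+\varepsilon/s^2)\}$.

The function $w=(\tau^2+s^2)/(\varepsilon+s^2)$ is bounded, and $w-1\ge\tau^2g^2/2$. Minimizing a quadratic in $m$ and then using Chebyshev's inequality, we get
\begin{align*}
\min_{m\in\mathbb R}L(m,\varepsilon)-L(\mu,\tau^2)
&=P_n\{(w-1)e^2-\log w\}-\frac{\{P_n(wge)\}^2}{P_n(wg^2)}\\
&=P_n\{\psi(w-1)\}+o_p(1).
\end{align*}
Since $\psi$ increases on $[0,\infty)$, the strong law of large numbers gives, for almost every $(s_i)$,
\[
\liminf P_n\{\psi(w-1)\}\ge\eta>\lim P_n\{\log(1+\varepsilon/s^2)\}.
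\]
So, with probability tending to one, $L(m,t)>L(\mu,\tau^2)$ for all $m$ and all $t\le\varepsilon$. This proves (C2) with $c=\varepsilon$. The unconditional statement follows by bounded convergence, since $R$ is nonrandom. \qed

\end{document}
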